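# OPTIMAL CONVERGENCE OF DISCRETE MINIMIZERS IN $W^{1,p}$: THE SHARP RANGE $2\le p\le 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ minimize a convex functional of $p$-Laplace type on $W_0^{1,p}(\Omega)$, and let $u_h$ minimize it over the continuous piecewise linear functions on a quasi-uniform mesh. For $u\in W^{2,p}(\Omega)$, the classical bound for the error in $W^{1,p}$ has order $h^{\min(p/2,\,2/p)}$. On convex polytopes in two and three dimensions, we prove the optimal order $h$ for $2\le p\le4$, with no hypothesis on the set where $\nabla u$ vanishes. For the $p$-Laplacian on uniform meshes of a square, the optimal order fails for every other $p\in(1,\infty)$. More generally, the error is bounded by the power $\min(p/2,1,4/p)$ of the local oscillation of $\nabla u$, and this exponent is best possible. The upper bounds require a homogeneous integrand that is smooth and has a positive definite Hessian away from the origin. The orthotropic $p$-Laplacian violates this condition. For it we show that, when $p>2$, the classical order $h^{2/p}$ is attained by a smooth solution on suitable quasi-uniform meshes.

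**Keywords:** convex minimization, Banach spaces, $p$-Laplacian, finite elements, rate of convergence, quasi-optimality.

**AMS MSC:** 65N30, 65N15, 65K10, 35J92

## 1. Introduction

Many nonlinear boundary value problems are solved by minimizing a convex functional over a finite dimensional subspace of a Banach space $V$. The subspace is chosen because it approximates the solution well in the norm of $V$. The computation, however, is driven by the functional. One therefore needs to know whether minimizing the functional delivers the accuracy that the subspace offers.

Canuto and Urban [4] constructed an adaptive descent method in Banach spaces and proved that it converges for functionals that are elliptic with an exponent $p$. Their results on rates and optimality are confined to $p=2$. They rest on the equivalence between the error in the functional and the square of the error in the norm [4, Proposition 5.7]. No such equivalence holds for their example posed in $W^{1,p}$, $p>2$. For problems of this kind, it has not even been known whether the *exact* minimizer on a *uniform* mesh converges in $V$ at the optimal rate.

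This question goes back to the first error analysis of the $p$-Laplacian. For piecewise linear elements and $u\in W^{2,p}$, Glowinski and Marrocco [13] obtained the orders $1/(p-1)$ for $p\ge2$ and $1/(3-p)$ for $p\le2$. Tyukhtin [18] and Chow [5] improved them to $2/p$ and $p/2$. Barrett and Liu [1] introduced a quasi-norm, weighted by the solution, in which the discrete minimizer is quasi-optimal. Under additional hypotheses they deduced order one in $W^{1,p}$ for $p<2$, and in certain spaces $W^{1,q}$ with $q\le2$ for $p>2$. Most later work measures the error in this quasi-norm, both for a priori estimates [8, 10] and for adaptive methods [2]. Optimal estimates by linearization are available for non-degenerate equations [9], and adaptive methods with the error measured in $W^{1,p}$ are studied in [12]. To our knowledge, the orders $2/p$ and $p/2$ for general solutions in $W^{2,p}$ have been neither improved nor shown to reflect an actual loss.

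In this paper we determine the values of $p$ for which the optimal order holds. Let $\eta_h(u)$ be the $L^p$-oscillation of $\nabla u$ on the vertex patches of a quasi-uniform mesh of a convex polytope in $\mathbb R^2$ or $\mathbb R^3$. For the functionals of Assumption 2.1, which include that of the $p$-Laplacian, we show that

$$
\|u-u_h\|_V\lesssim \eta_h(u)^{\theta}\,\|u\|_V^{1-\theta},\qquad \theta=\min\Big(\frac p2,\,1,\,\frac4p\Big). \tag{1.1}
$$

The estimate is new for $p>2$. For the $p$-Laplacian on uniform meshes of a square, we prove that $\theta$ cannot be increased for any $p$, and that Céa's lemma fails for every $p\ne2$. The resulting orders for $u\in W^{2,p}$ are as follows.

| | $1<p<2$ | $2\le p\le4$ | $p>4$ |
|---|---|---|---|
| order given by [5, 18] | $p/2$ | $2/p$ | $2/p$ |
| order given by (1.1) | $p/2$ | $1$ | $4/p$ |
| no general order can exceed | $2/(4-p)$ | $1$ | $2p/(3p-4)$ |

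Thus order one holds for all such solutions precisely when $2\le p\le4$. The operator of [4, §7.1] is the orthotropic $p$-Laplacian, whose integrand also degenerates along the coordinate axes. For it we prove that the order $2/p$ cannot be improved on general quasi-uniform meshes, for any $p>2$.

The proof of (1.1) replaces the interpolant of $u$ by a discrete function whose residual is *quadratic* in the local oscillation. We obtain it by gluing together Ritz projections with constant coefficients, and by gluing their fluxes as well. The construction is modelled on two-scale expansions with flux correctors in homogenization [15]. The fluxes are localized by a variant of patchwise equilibration [3], and the linear estimates come from [7, 11, 14, 16].

All results concern piecewise linear functions on quasi-uniform meshes. We do not treat adaptive refinement. Outside $[2,4]$, we do not close the gap between the last two rows of the table.

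Section 2 fixes the setting, and Section 3 provides the linear tools. Estimate (1.1) is proved in Section 4, and its sharpness in Section 5. Section 6 discusses the two versions of the $p$-Laplacian.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$, the integrand, the domain and the family of meshes, and $a\sim b$ if also $b\lesssim a$. The norm of $L^q(D)$ is $\|\cdot\|_{q,D}$, with $D$ omitted if $D=\Omega$. The integral of a product over $\Omega$ is $(\cdot,\cdot)$, and $p'=p/(p-1)$.

## 2. Convex Functionals on $W^{1,p}$

### 2.1. General Assumptions

**Assumption 2.1.**

*(i) $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polytope. The meshes $\mathcal T_h$ are conforming and simplicial, and every simplex has diameter $\sim h$ and inradius $\sim h$.*

*(ii) $W:\mathbb R^d\to\mathbb R$ is positively homogeneous of degree $p\in(1,\infty)$. On $\mathbb R^d\setminus\{0\}$ it is of class $C^\infty$, and its Hessian $W''$ is positive definite.*

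Let $V=W_0^{1,p}(\Omega)$ with $\|v\|_V=\|\nabla v\|_p$, and let $V_h\subset V$ consist of the continuous piecewise linear functions. For $f\in V'$, consider

$$
J(v)=\int_\Omega W(\nabla v)-\langle f,v\rangle .
$$

Put $A=W'$. The minimizers $u$ over $V$ and $u_h$ over $V_h$ are related by

$$
(A(\nabla u_h)-A(\nabla u),\nabla\phi)=0,\qquad \phi\in V_h. \tag{2.1}
$$

Every $u\in V$ is the minimizer for some $f$, so we regard (2.1) as the definition of a map $u\mapsto u_h$. This map is continuous and positively homogeneous, and $\|u_h\|_V\lesssim\|u\|_V$. We set

$$
E_h(u)=\min_{v\in V_h}\|u-v\|_V,\qquad \Phi(a,t)=(a+t)^{p-2}t^2\quad(a,t\ge0),
$$

with $\Phi(0,0)=0$. The following facts are known [1, 5]. Their short proof is recalled in Appendix A.

**Lemma 2.2.** *Under Assumption 2.1, the following hold for $\xi,\zeta,\beta\in\mathbb R^d$, $u\in V$ and $v\in V_h$.*

*a.) $|A(\xi)-A(\zeta)|\,|\xi-\zeta|\sim(A(\xi)-A(\zeta))\cdot(\xi-\zeta)\sim\Phi(|\zeta|,|\xi-\zeta|)$.*

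*b.) $(A(\xi)-A(\zeta))\cdot\beta\le\frac12(A(\xi)-A(\zeta))\cdot(\xi-\zeta)+C\,\Phi(|\zeta|,|\beta|)$.*

*c.) $\int_\Omega\Phi(|\nabla u|,|\nabla(u-u_h)|)\lesssim\int_\Omega\Phi(|\nabla u|,|\nabla(u-v)|)$.*

*d.) With $\theta_0=\min(p/2,2/p)$,*

$$
\|u-u_h\|_V\lesssim E_h(u)^{\theta_0}\|u\|_V^{1-\theta_0}. \tag{2.2}
$$

### 2.2. Local Oscillation

For every vertex $z$, including those on $\partial\Omega$, let $\psi_z$ be the hat function and $\Omega_z$ its support. Let $\hat\Omega_z$ be the union of the simplices that meet $\Omega_z$. For $T\in\mathcal T_h$, let $\mathcal N_T$ consist of the vertices of $T$ and their neighbours. Thus $T\subset\hat\Omega_z$ implies $z\in\mathcal N_T$.

**Definition 2.3.** *For $u\in V$, let $\xi_z$ be the mean of $\nabla u$ over $\Omega_z$, and put*

$$
\eta_h(u)=\Big(\sum_z\|\nabla u-\xi_z\|_{p,\Omega_z}^p\Big)^{1/p}.
$$

The patches of neighbouring vertices share a simplex, and any two vertices of $\mathcal N_T$ are joined by at most three edges. The triangle inequality therefore gives

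$$
\sum_T\sum_{z,z'\in\mathcal N_T}|T|\,|\xi_z-\xi_{z'}|^p\lesssim\eta_h(u)^p. \tag{2.3}
$$

Let $\Pi$ be the Scott–Zhang projection [17] of $W^{1,q}(\Omega)$ onto the continuous piecewise linear functions without boundary condition. It maps $W_0^{1,q}(\Omega)$ into $V_h$. For every $c\in\mathbb R^d$ it satisfies

$$
h^{-1}\|v-\Pi v\|_{q,T}+\|\nabla(v-\Pi v)\|_{q,T}\lesssim\sum_{z\in T}\|\nabla v-c\|_{q,\Omega_z}. \tag{2.4}
$$

From (2.3), (2.4) and Jensen's inequality we obtain

$$
E_h(u)\lesssim\eta_h(u)\lesssim\sup_{|y|\le Ch}\|\nabla u(\cdot+y)-\nabla u\|_{p,\Omega\cap(\Omega-y)}\lesssim\|u\|_V. \tag{2.5}
$$

## 3. Linear Problems with Frozen Coefficients

In this section, Assumption 2.1 holds and $p\ge2$. We use the closed subspace of discretely divergence free fields

$$
Z_h=\{\sigma\in L^p(\Omega)^d:\ (\sigma,\nabla\phi)=0\ \text{ for all }\phi\in V_h\},
$$

and the norms

$$
[r]_h=\|\nabla r\|_p+h^{-1}\|r\|_p,\qquad \|\sigma\|_{Z}=\|\sigma\|_p+h^{-1}\|\sigma\|_{W^{-1,p}(\Omega)} .
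$$

Here $W^{-1,p}(\Omega)$ is the dual of $W_0^{1,p'}(\Omega)$. For a constant matrix $B$ we have $\|B\nabla r\|_Z\lesssim|B|\,[r]_h$.

### 3.1. Ritz Projections

We rely on three published results.

**(R1)** Under Assumption 2.1 (i), the Ritz projection of the Laplacian onto $V_h$ is bounded in $W_0^{1,q}(\Omega)$, uniformly in $h$, for $2\le q<\infty$. See [16] for $d=2$ and [7, 14] for $d=3$.

**(R2)** On a bounded convex domain, $\Delta$ is an isomorphism from $W_0^{1,q}$ onto $W^{-1,q}$ for $1<q<\infty$, and from $W^{2,q}\cap W_0^{1,q}$ onto $L^q$ for $1<q\le2$ [11].

**(R3)** On a bounded convex domain, every divergence free $\sigma\in L^p(\Omega)^d$ can be written as $\sigma=\operatorname{curl}\Psi$, with $\|\Psi\|_{W^{1,p}}\lesssim\|\sigma\|_p$ and $\|\Psi\|_p\lesssim\|\sigma\|_{W^{-1,p}}$. The potential is scalar for $d=2$ and a vector field for $d=3$. It is given by the regularized Poincaré operator, which has order $-1$ on the whole Sobolev scale [6].

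**Lemma 3.1.** *Let $a=W''(n)$, where $\frac12\le|n|\le2$. The following estimates hold uniformly in $n$.*

*a.) If $w\in V_h$, $F\in L^p(\Omega)^d$ and $a\nabla w+F\in Z_h$, then $\|\nabla w\|_p\lesssim\|F\|_p$.*

*b.) Let $r,r_1,\dots,r_l\in V$, and let $B_1,\dots,B_l$ be constant matrices. If $\sigma=a\nabla r+\sum_iB_i\nabla r_i\in Z_h$, then*

$$
[r]_h\lesssim\|\nabla r\|_p+\sum_i|B_i|\,[r_i]_h .
$$

*Proof.* For fixed $a$, a linear change of variables transfers (R1) and (R2) to the operator $\operatorname{div}(a\nabla\cdot)$. In a.), $w$ is the Ritz projection of the solution $\tilde w\in V$ of $\operatorname{div}(a\nabla\tilde w+F)=0$, so the estimate follows. Both this estimate and the bound for the inverse from $L^{p'}$ to $W^{2,p'}$ persist, with doubled constants, under small changes of $a$. By compactness they are uniform in $n$.

For b.), let $\|g\|_{p'}=1$ and solve $-\operatorname{div}(a\nabla y)=g$ in $W^{2,p'}\cap W_0^{1,p'}$. Since $\sigma\in Z_h$ and each $r_i$ vanishes on $\partial\Omega$,

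$$
(r,g)=(a\nabla r,\nabla y)=(\sigma,\nabla(y-\Pi y))+\sum_i(r_i,\operatorname{div}(B_i^T\nabla y))\lesssim h\|\sigma\|_p+\sum_i|B_i|\,\|r_i\|_p .
$$

Taking the supremum over $g$ proves the claim. $\square$

### 3.2. Localization of Fluxes

A field in $Z_h$ that is small in a negative norm can be split stably into local fields that remain in $Z_h$.

**Lemma 3.2.** *Every $\sigma\in Z_h$ has a decomposition $\sigma=\sum_z\sigma_z$, where $\sigma_z\in Z_h$ vanishes outside $\hat\Omega_z$ and*

$$
\Big(\sum_z\|\sigma_z\|_p^p\Big)^{1/p}\lesssim\|\sigma\|_Z .
$$

*Proof.* (i) For $v\in W^{1,p'}(\Omega)$, put $\mu_z(v)=(\sigma,\nabla[\psi_z(v-\Pi v)])$. By (2.4),

$$
|\mu_z(v)|\lesssim\|\sigma\|_{p,\Omega_z}\|\nabla v\|_{p',\hat\Omega_z}.
$$

The Hahn–Banach theorem gives a field $\rho_z$, vanishing outside $\hat\Omega_z$, such that

$$
(\rho_z,\nabla v)=\mu_z(v)\quad\text{for all }v,\qquad \|\rho_z\|_p\lesssim\|\sigma\|_{p,\Omega_z}.
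$$

The functional $\mu_z$ vanishes on the range of $\Pi$. Hence $\rho_z\in Z_h$. Testing with affine functions also gives $\int_\Omega\rho_z=0$.

(ii) Set $\sigma^0=\sigma-\sum_z\rho_z$. For $v\in W_0^{1,p'}(\Omega)$ we have

$$
\sum_z\mu_z(v)=(\sigma,\nabla(v-\Pi v))=(\sigma,\nabla v).
$$

Thus $\sigma^0$ is divergence free. Let $g\in W_0^{1,p'}(\Omega)^d$, extended by zero. Since $\rho_z$ has mean zero, Poincaré's inequality on balls of radius $\sim h$ containing $\hat\Omega_z$ yields

$$
\sum_z|(\rho_z,g)|\lesssim h\|\sigma\|_p\|\nabla g\|_{p'} .
$$

It follows that $\|\sigma^0\|_Z\lesssim\|\sigma\|_Z$.

(iii) By (R3), $\sigma^0=\operatorname{curl}\Psi$ with $\|\nabla\Psi\|_p+h^{-1}\|\Psi\|_p\lesssim\|\sigma\|_Z$. Each field $\operatorname{curl}(\psi_z\Psi)$ is divergence free, so it belongs to $Z_h$. The fields $\sigma_z=\rho_z+\operatorname{curl}(\psi_z\Psi)$ have all the required properties. $\square$

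### 3.3. Dependence on the Direction

Fix $u\in V$. For $n\ne0$, define the Ritz projection $w(n)\in V_h$ and its error flux by

$$
\sigma(n):=W''(n)\nabla(u-w(n))\in Z_h. \tag{3.1}
$$

**Lemma 3.3.** *There are $\bar w,w^k\in V_h$, fields $\sigma^k\in Z_h$ and functions $\chi_k:\mathbb R^d\to[-1,1]$ with Lipschitz constant at most one, $k\in\mathbb N$, such that*

$$
w(n)=\bar w+\sum_k\chi_k(n)w^k,\qquad \sigma(n)=\sum_k\chi_k(n)\sigma^k\qquad\text{for }|n|=1, \tag{3.2}
$$

*and*

$$
\|u-\bar w\|_V+\sum_k\big([w^k]_h+\|\sigma^k\|_Z\big)\lesssim E_h(u). \tag{3.3}
$$

*Proof.* The map $n\mapsto w(n)$ is smooth, because it solves a finite linear system with smooth coefficients. Put $r(n)=u-w(n)$. We claim that for $\frac12\le|n|\le2$ and all multi-indices with $|\alpha|\le d+2$,

$$
[\partial_n^\alpha r(n)]_h+\|\partial_n^\alpha\sigma(n)\|_Z\lesssim E_h(u). \tag{3.4}
$$

Let $v\in V_h$ be a best approximation of $u$. Lemma 3.1 a.), applied to $v-w(n)$, gives $\|\nabla r(n)\|_p\lesssim E_h(u)$. Part b.) then bounds $[r(n)]_h$. For $\alpha\ne0$ we have $\partial^\alpha r\in V_h$ and

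$$
\partial^\alpha\sigma=W''(n)\nabla\partial^\alpha r+\sum_{\beta<\alpha}\binom\alpha\beta\,\partial^{\alpha-\beta}W''(n)\,\nabla\partial^\beta r\in Z_h .
$$

The two parts of Lemma 3.1 now give (3.4) by induction.

Take $\bar w=w(e_1)$. Let $\zeta$ be a smooth function that equals one on the unit sphere and has compact support in $\{\frac12<|n|<2\}$. Expand $\zeta(n)(w(n)-\bar w)$ and $\zeta(n)\sigma(n)$ in real Fourier series on $(-\pi,\pi)^d$. The coefficients of frequency $\nu\in\mathbb Z^d$ lie in $V_h$ and $Z_h$. By (3.4), their respective norms are $\lesssim(1+|\nu|)^{-d-2}E_h(u)$. Divide each sine and cosine by $1+|\nu|$, multiply its coefficients by the same number, and enumerate the terms. $\square$

## 4. An Error Estimate with Optimal Rate

### 4.1. A Comparison Function with Quadratic Residual

At each vertex we use the Ritz projection that belongs to the local direction of $\nabla u$. The fluxes are combined in the same way. Lemma 3.2 ensures that the result is still discretely divergence free.

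**Proposition 4.1.** *Let Assumption 2.1 hold with $p\ge2$, and let $u\in V$. There are $v_h\in V_h$, $\tau\in Z_h$ and a function $\delta\ge0$ with $\|\delta\|_p\lesssim\eta_h(u)$ such that, almost everywhere,*

$$
|\nabla(u-v_h)|\lesssim\delta,\qquad |A(\nabla u)-A(\nabla v_h)-\tau|\lesssim(|\nabla v_h|+\delta)^{p-3}\delta^2 . \tag{4.1}
$$

*The last expression is understood as zero where $\delta=0$.*

*Proof.* (i) Write $\xi_z=|\xi_z|n_z$ with $|n_z|=1$, choosing $n_z$ arbitrarily if $\xi_z=0$. Decompose each field of Lemma 3.3 as $\sigma^k=\sum_z\sigma_z^k$ according to Lemma 3.2. Define

$$
v_h=\bar w+\sum_k\sum_z\chi_k(n_z)\,w^k(z)\,\psi_z,\qquad
\tau=\sum_k\sum_z|\xi_z|^{p-2}\chi_k(n_z)\,\sigma_z^k .
$$

Both series converge absolutely. We have $v_h\in V_h$, since $w^k(z)=0$ at boundary vertices. We have $\tau\in Z_h$, since every $\sigma_z^k$ lies in $Z_h$.

(ii) For each simplex $T$, select one of its vertices and denote the corresponding $\xi_z$, $n_z$ by $\xi$, $n$. On $T$, put

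$$
\delta=|\nabla u-\xi|+|\nabla(u-\bar w)|+\sum_{z\in\mathcal N_T}\Big(|\xi_z-\xi|+\sum_k\big(h^{-1}|w^k(z)|+|\sigma_z^k|\big)\Big).
$$

Recall that $\sum_zh^d|w^k(z)|^p\lesssim\|w^k\|_p^p$. Minkowski's inequality in $k$, together with (2.3), (2.5), (3.3) and Lemma 3.2, gives $\|\delta\|_p\lesssim\eta_h(u)$. On $T$, the definitions yield

$$
|\nabla(u-v_h)|+|\nabla v_h-\xi|\le C_0\delta,\qquad |\tau|\le(|\xi|+\delta)^{p-2}\delta, \tag{4.2}
$$

with a constant $C_0\ge1$. In particular, $|\xi|+\delta\sim|\nabla v_h|+\delta$.

(iii) At points where $|\xi|\le2C_0\delta$, each of $A(\nabla u)$, $A(\nabla v_h)$ and $\tau$ is $O(\delta^{p-1})$. This proves (4.1) there.

(iv) At the remaining points, the vectors $\nabla u$, $\nabla v_h$ and $\xi_z$, $z\in\mathcal N_T$, lie in the ball of radius $|\xi|/2$ about $\xi$. On this ball $|A''|\lesssim|\xi|^{p-3}$. Since $A'(\xi)=|\xi|^{p-2}W''(n)$, Taylor's formula gives

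$$
A(\nabla u)-A(\nabla v_h)=|\xi|^{p-2}W''(n)\nabla(u-v_h)+O(|\xi|^{p-3}\delta^2). \tag{4.3}
$$

Moreover, $|n_z-n|\le2\delta/|\xi|$ and $\big||\xi_z|^{p-2}-|\xi|^{p-2}\big|\lesssim|\xi|^{p-3}\delta$ for $z\in\mathcal N_T$. Hence (3.2) implies

$$
\begin{aligned}
\nabla(v_h-w(n))&=\sum_k\sum_{z\in T}\big(\chi_k(n_z)-\chi_k(n)\big)w^k(z)\nabla\psi_z=O(\delta^2/|\xi|),\\
\tau-|\xi|^{p-2}\sigma(n)&=\sum_k\sum_{z\in\mathcal N_T}\big(|\xi_z|^{p-2}\chi_k(n_z)-|\xi|^{p-2}\chi_k(n)\big)\sigma_z^k=O(|\xi|^{p-3}\delta^2).
\end{aligned}
$$

By the first line and (3.1), the leading term of (4.3) equals $|\xi|^{p-2}\sigma(n)$ up to $O(|\xi|^{p-3}\delta^2)$. The second line completes the proof. $\square$

### 4.2. The Rate of Convergence

**Theorem 4.2.** *Let Assumption 2.1 hold. For every $u\in V$,*

$$
\|u-u_h\|_V\lesssim\eta_h(u)^\theta\|u\|_V^{1-\theta},\qquad\theta=\min\Big(\frac p2,1,\frac4p\Big). \tag{4.4}
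$$

*In particular, $\|u-u_h\|_V\lesssim\eta_h(u)$ for $2\le p\le4$.*

*Proof.* For $p<2$, combine (2.2) and (2.5). For $p\ge2$, take $v_h$, $\tau$ and $\delta$ from Proposition 4.1, and put $e=u_h-v_h$ and $m=|\nabla v_h|$. By Lemma 2.2 a.), equation (2.1) and $\tau\in Z_h$,

$$
\int_\Omega\Phi(m,|\nabla e|)\lesssim(A(\nabla u)-A(\nabla v_h)-\tau,\nabla e)\lesssim\int_\Omega(m+\delta)^{p-3}\delta^2|\nabla e| .
$$

Let $\gamma>0$. Where $m\le\delta$, the last integrand is comparable to

$$
\delta^{p-1}|\nabla e|\le\gamma|\nabla e|^p+C_\gamma\delta^p .
$$

Where $m>\delta$, it is comparable to

$$
m^{p-3}\delta^2|\nabla e|\le\gamma\,m^{p-2}|\nabla e|^2+C_\gamma m^{p-4}\delta^4 .
$$

Since $\Phi(m,t)\ge\max(t^p,m^{p-2}t^2)$, the terms containing $\nabla e$ can be absorbed when $\gamma$ is small. We arrive at

$$
\|e\|_V^p\lesssim\int_\Omega(m+\delta)^{p-4}\delta^4 . \tag{4.5}
$$

For $p\le4$, the integrand is at most $\delta^p$. For $p>4$, Hölder's inequality bounds the integral by

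$$
\|m+\delta\|_p^{p-4}\|\delta\|_p^4\lesssim\|u\|_V^{p-4}\eta_h(u)^4 .
$$

Finally, $\|u-v_h\|_V\lesssim\eta_h(u)\lesssim\|u\|_V$, and (4.4) follows. $\square$

By (2.5), $\eta_h(u)$ is bounded by the $L^p$-modulus of continuity of $\nabla u$. We therefore obtain the optimal order on the whole smoothness scale of piecewise linear approximation.

**Corollary 4.3.** *Let Assumption 2.1 hold with $2\le p\le4$, and let $u\in V$. Whenever the right-hand sides are finite,*

$$
\|u-u_h\|_V\lesssim h\,\|D^2u\|_p,\qquad \|u-u_h\|_V\le C_t\,h^t\,\|\nabla u\|_{B^t_{p,\infty}(\Omega)}\quad(0<t<1).
$$

*For $p>4$, the corresponding orders $4/p$ and $4t/p$ hold.*

**Remark 4.4.** For $p\ge2$ and $v\in V_h$, Lemma 2.2 a.) gives $\|v-u_h\|_V^p\lesssim J(v)-J(u_h)$. The same orders thus hold for a descent method in $V_h$ that is stopped once $J(v)-J(u_h)\lesssim h^p$. For $2\le p\le4$ and $u\in W^{2,p}$, accuracy $\varepsilon$ in $V$ is reached with $O(\varepsilon^{-d})$ unknowns, whereas (2.2) guarantees only $O(\varepsilon^{-dp/2})$.

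## 5. Optimality of the Exponents

In this section $\Omega=(0,1)^2$, with coordinates $(x,y)$, and $A(\xi)=|\xi|^{p-2}\xi$. The number $h$ is a negative power of two. The mesh has the vertices $z_{ij}=(ih,jh)$, and each grid square is cut along its diagonal of slope one. We write $\phi_{ij}=\phi(z_{ij})$, and $T_{ij}$ is the triangle with vertices $z_{ij}$, $z_{i+1,j}$, $z_{i+1,j+1}$.

### 5.1. Layered Solutions

Our examples consist of thin horizontal layers in which the coefficient $|\nabla u|^{p-2}$ is alternately large and small. Details that the mesh does not resolve push consecutive stiff layers in opposite directions. This produces a large gradient in the soft layers between them.

Let $\varepsilon>0$ be small. We treat three cases together. In the table, $P$ is the size of the resulting flux, $F$ that of the gradient along the layers, and $G$ that of the gradient across them.

| case | range | $P$ | $F$ | $G$ |
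|---|---|---|---|---|
| (A) | $1<p<2$ | $\varepsilon^{p-1}$ | $\varepsilon$ | $\varepsilon^{p/2}$ |
| (B) | $p>4$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^{4/p}$ |
| (C) | $p>2$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^{2/p}$ |

In each case,

$$
PF=G^{\max(2,p)},\qquad F\le\varepsilon=o(G)\quad\text{as }\varepsilon\to0. \tag{5.1}
$$

Choose powers of two $\lambda\sim F/G$ and $M\ge16$, with $M\sim1/\varepsilon$ in cases (A), (B) and $M=16$ in case (C). Put $h=\lambda/M$ and $s_j=(-1)^{\lfloor j/M\rfloor}$. Let $S=(0,1)\times(y_0,y_1)\subset\Omega$, where $y_0$ and $y_1$ are multiples of $2\lambda$. Finally, set

$$
I=\Big[\frac7{16},\frac9{16}\Big],\qquad I'=\Big[\frac18,\frac14\Big]\cup\Big[\frac34,\frac78\Big],
$$

$$
S'=\{(x,y)\in S:\ 0.2\le x\le0.8,\ y/\lambda\in I'+\mathbb Z\}.
$$

All constants below, including the bound on $\varepsilon$, are independent of $S$. The indices $(i,j)$ refer to vertices in the closure of $S$.

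**Lemma 5.1.** *For small $\varepsilon$, there are Lipschitz functions $v,u^+,u^-\in V$ that vanish outside $S$ and have the following properties.*

*a.) $|\nabla v|\lesssim1$, $\|v\|_V\sim|S|^{1/p}$ and $|\nabla(u^\pm-v)|\lesssim\varepsilon$. On $S'$, we have $|\nabla v|=1$ in case (A), and $\nabla v=0$ in cases (B), (C).*

*b.) In cases (A), (B), $\|u^\pm\|_{C^2(\bar\Omega)}\lesssim1/\lambda$. In case (C), $v\in V_h$.*

*c.) For all $\phi\in V_h$,*

$$
\ell(\phi):=(A(\nabla u^+)-A(\nabla u^-),\nabla\phi)=h\sum_{i,j}t_{ij}(\phi_{i+1,j}-\phi_{ij})+(\rho,\nabla\phi). \tag{5.2}
$$

*Here $|\rho|\lesssim\lambda P$, and $\rho$ vanishes outside $S\setminus S'$. The numbers $t_{ij}$ vanish unless $0.41\le ih\le0.59$ and $j/M\in I+\mathbb Z$. They satisfy*

$$
t_{i,j+M}=-t_{ij},\qquad|t_{i+1,j}-t_{ij}|\lesssim hP,\qquad h^2\sum_{i,j}s_jt_{ij}\gtrsim P|S|. \tag{5.3}
$$

*Proof.* Fix a nonzero function $\chi\ge0$, supported in $[0.45,0.55]$, all of whose positive powers are smooth. The usual exponential bump has this property.

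*Cases (A) and (B).* Choose $U\in C_c^\infty(0,1)$ and extend it with period one. In case (A), require $U'=0$ on $I$ and $|U'|=1$ on $I'$. In case (B), require $U'=1$ on $I$ and $U'=0$ on $I'$. Let $\zeta\in C_c^\infty(0,1)$ equal one on $[0.2,0.8]$, and set

$$
v=\lambda\,\zeta(x)\,U(y/\lambda)\quad\text{on }S .
$$

Where $0.2\le x\le0.8$ and $y/\lambda\in I+\mathbb Z$, the gradient of $v$ is a constant $\xi^*$. It equals $0$ in case (A) and $e_2$ in case (B).

For a smooth function $b$ supported in the disc of radius $1/10$ about the origin, define

$$
q(\alpha)=\int_{\mathbb R^2}A(\xi^*+\alpha\nabla b)\cdot e_1,\qquad\alpha\ge0 .
$$

In case (A), $q(\alpha)=\alpha^{p-1}\int|\nabla b|^{p-2}b_x$, and we choose $b$ so that the integral is positive. To find such a function, smooth an asymmetric tent function to obtain $\beta\in C_c^\infty(\mathbb R)$ with $\int|\beta'|^{p-2}\beta'\ne0$. This is possible because $p\ne2$. Multiply $\beta(x)$ by a sufficiently wide nonnegative bump in $y$. Then shrink both variables by a common factor, and change the sign if necessary.

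In case (B), $q$ is smooth near zero and

$$
q(\alpha)=(p-2)\,\alpha^2\int b_xb_y+O(\alpha^3).
$$

Here we choose $b$ with $\int b_xb_y>0$, for instance an elongated bump along a diagonal.

Put $b_1=b$ and $b_{-1}(x,y)=b(-x,y)$, and let $c_{ij}$ be the centroid of $T_{ij}$. Define

$$
u^\pm=v+\varepsilon h\sum_{i,j}\chi(ih)\,b_{\pm s_j}\Big(\frac{\cdot-c_{ij}}h\Big),
$$

where the sum is restricted to the rows with $[j/M,(j+1)/M]\subset I+\mathbb Z$. Each summand is supported inside $T_{ij}$. Since $\varepsilon/h\sim1/\lambda$, assertions a.) and b.) hold.

Reflecting $b$ reverses the first component of the integrated flux and preserves the second. Hence (5.2) holds with $\rho=0$ and $t_{ij}=2s_j\,q(\varepsilon\chi(ih))$ in the selected rows. The function $x\mapsto q(\varepsilon\chi(x))$ is nonnegative, has Lipschitz constant $\lesssim P$, and is $\gtrsim P$ on a fixed interval. This proves (5.3).

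*Case (C).* Let $v=h\sum\psi_{z_{ij}}$, summed over the interior vertices with $i$ even and $j\equiv8\pmod{16}$. The supports of these hat functions are hexagons, and no two of them share an edge.

Consider the hexagon $H$ about the origin in the mesh with $h=1$. Let $\psi$ be its hat function, and put $a=A'(\nabla\psi)$. This matrix is piecewise constant and positive definite on $H$. We claim that there is a smooth $b$, supported in the discs of radius $1/10$ about the midpoints of the twelve edges in $H$, such that

$$
\int_Ha\nabla b\cdot\nabla\phi=\phi(1,0)-\phi(-1,0) \tag{5.4}
$$

for all continuous piecewise linear $\phi$ on $H$.

To see this, suppose that the left-hand side vanishes for some $\phi$ and all such $b$. Then the normal component of $a\nabla\phi$ is continuous across the inner edges and zero on $\partial H$. Consequently $\int_Ha\nabla\phi\cdot\nabla\phi=0$, so $\phi$ is constant. By finite dimensional duality, every functional that annihilates constants is represented by some $b$. This proves the claim.

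Now put $u^-=v$ and

$$
u^+=v+\varepsilon h\sum s_j\,\chi(ih)\,b\Big(\frac{\cdot-z_{ij}}h\Big),
$$

summed over the same vertices as before. Let

$$
\rho=A(\nabla u^+)-A(\nabla v)-A'(\nabla v)\nabla(u^+-v).
$$

This field is $O(\varepsilon^2)$ on the hexagons and $O(\varepsilon^{p-1})$ outside them, where $A'(\nabla v)=0$. It vanishes on $S'$. Since $\min(2,p-1)\ge2-2/p$, we have $|\rho|\lesssim\varepsilon^{2-2/p}\sim\lambda P$. By (5.4), formula (5.2) holds with $t_{i-1,j}=t_{ij}=\varepsilon s_j\chi(ih)$ at the selected vertices, and with $t_{ij}=0$ otherwise. The remaining assertions follow directly. $\square$

### 5.2. A Lower Bound

We do not compute the discrete minimizers. Instead, we show that the two belonging to $u^+$ and $u^-$ cannot both be accurate.

**Proposition 5.2.** *Let $\varepsilon$ be small, and let $w\in V$ be any function that vanishes on $S$. For at least one of the functions $u=u^\pm+w$,*

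$$
\|u-u_h\|_V\gtrsim G\,|S|^{1/p}.
$$

*Proof.* Let $u_h^\pm$ be the discrete minimizers belonging to $u^\pm+w$. By (2.1),

$$
(A(\nabla u_h^+)-A(\nabla u_h^-),\nabla\phi)=\ell(\phi),\qquad\phi\in V_h. \tag{5.5}
$$

Put $g=|S|^{-1/p}\max_\pm\|\nabla(u_h^\pm-v)\|_{p,S}$. Since $|\nabla(u^\pm-v)|\lesssim\varepsilon=o(G)$, it suffices to prove $g\gtrsim G$. We may assume that $g\le G$.

(i) Sum by parts with respect to $i$ in (5.2), and pair each row $j$ having $s_j=1$ with the row $j+M$. By (5.3), every $\phi\in V_h$ satisfies

$$
|\ell(\phi)|\lesssim h^2P\sum_{i}\sum_{\substack{j:\ s_j=1\\ y_0\le jh<y_1}}|\phi_{i,j+M}-\phi_{ij}|+\lambda P\|\nabla\phi\|_{1,S}\lesssim\lambda P\|\nabla\phi\|_{1,S}.
$$

In the last step, each difference is written as a sum over $M$ vertical edges, and $Mh=\lambda$ is used. In particular,

$$
\ell(u_h^+-u_h^-)\lesssim\frac gG\,PF|S|. \tag{5.6}
$$

(ii) Fix $X\in C_c^\infty(0.3,0.7)$ with $X'=1$ on $[0.4,0.6]$. Fix a smooth $Y$ on $[0,1]$ that equals one on $[\frac14,\frac34]$ and vanishes outside $[\frac18,\frac78]$, and extend it by $Y(t+1)=-Y(t)$. Define $\phi^*\in V_h$ by

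$$
\phi^*_{ij}=F\,X(ih)\,Y(j/M)
$$

in $S$, and by zero elsewhere. Then $|\nabla\phi^*|\lesssim F/\lambda\sim G$ on $S'$, and $|\nabla\phi^*|\lesssim F$ on $S\setminus S'$. Whenever $t_{ij}\ne0$, we have $\phi^*_{i+1,j}-\phi^*_{ij}=s_jFh$. Since $\lambda$ is small, (5.2) and (5.3) give

$$
\ell(\phi^*)\gtrsim PF|S|. \tag{5.7}
$$

(iii) We next show that

$$
\int_\Omega\Phi(|\nabla u_h^-|,|\nabla\phi^*|)\lesssim PF|S|. \tag{5.8}
$$

Let $p>2$. Since $\nabla v=0$ on $S'$, Hölder's inequality bounds the contribution of $S'$ by $C(g+G)^{p-2}G^2|S|$. It bounds that of $S\setminus S'$ by $C(1+g)^{p-2}F^2|S|$. Both bounds suffice, because $G^p=F^2=PF$.

Let $p<2$, so that $\Phi(a,t)\le t^p$. The contribution of $S\setminus S'$ is $\lesssim F^p|S|$. At points of $S'$ where $|\nabla u_h^-|\ge\frac12$, the integrand is $\lesssim G^2$. Since $|\nabla v|=1$ on $S'$, the rest of $S'$ has measure at most $(2g)^p|S|$. It contributes $\lesssim G^{2p}|S|\le G^2|S|$. As $F^p=G^2=PF$, estimate (5.8) follows.

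(iv) Let $0<t\le1$, and note that $\Phi(a,ts)\le t^{\min(2,p)}\Phi(a,s)$. Apply Lemma 2.2 b.) with $\xi=\nabla u_h^+$, $\zeta=\nabla u_h^-$ and $\beta=t\nabla\phi^*$, and integrate over $\Omega$. By (5.5)–(5.8),

$$
t\lesssim\frac gG+t^{\min(2,p)} .
$$

A sufficiently small fixed $t$ gives $g\gtrsim G$. $\square$

### 5.3. Sharpness

**Theorem 5.3.** *Consider the $p$-Laplacian on the uniform meshes of the unit square described above, with $1<p<\infty$.*

*a.) Estimate (4.4) is false for every exponent larger than $\min(p/2,1,4/p)$.*

*b.) Estimate (2.2) is false for every exponent larger than $\min(p/2,2/p)$. In particular, $\|u-u_h\|_V\lesssim E_h(u)$ holds uniformly in $u$ and $h$ only if $p=2$.*

*c.) Let $\kappa=2/(4-p)$ if $p<2$, and $\kappa=2p/(3p-4)$ if $p>4$. In both cases $\kappa<1$, and there is $u\in C^2(\bar\Omega)\cap V$ such that*

$$
\limsup_{h\to0}\,h^{-\kappa'}\|u-u_h\|_V=\infty\qquad\text{for every }\kappa'>\kappa .
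$$

*Proof.* Take $S=\Omega$ and $w=0$ in Proposition 5.2. We obtain functions with $\|u\|_V\sim1$ and $\|u-u_h\|_V\gtrsim G$. In cases (A) and (B), they satisfy $E_h(u)\lesssim\eta_h(u)\lesssim h/\lambda\sim\varepsilon$. In case (C), they satisfy $E_h(u)\lesssim\varepsilon$. Letting $\varepsilon\to0$ proves a.) for $p\notin[2,4]$ and b.) for $p\ne2$. An exponent larger than one is always impossible, since $E_h(u)\sim\eta_h(u)\sim h$ for a fixed nonzero $u\in C_c^\infty(\Omega)$.

For c.), observe that $h\sim\lambda\varepsilon$ in cases (A) and (B). The table then gives $\lambda G\sim F\sim h^\kappa$. For all large $n$, apply Lemma 5.1 with $\varepsilon_n=2^{-n^2}$ on the strip $S_n=(0,1)\times(2^{-n},2^{1-n})$. Denote the resulting objects by $u_n^\pm$, $\lambda_n$ and $h_n$. For any sequence of signs $\nu=(\nu_n)$, the series

$$
u_\nu=\sum_n2^{-n}\lambda_nu_n^{\nu_n}
$$

converges in $C^2(\bar\Omega)$ and vanishes on $\partial\Omega$. Let

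$$
B_n=\{\nu:\ \|u_\nu-(u_\nu)_{h_n}\|_V\ge c\,4^{-n}h_n^\kappa\}.
$$

These sets are closed in the product topology. By homogeneity and Proposition 5.2, there is $c>0$ such that $B_n$ contains at least one of any two sequences that differ only in the $n$-th sign. For independent uniformly distributed signs, each $B_n$ thus has probability at least $\frac12$. The same bound holds for $\limsup_nB_n$, so some $\nu$ belongs to infinitely many $B_n$. Since $4^{-n}h_n^{\kappa-\kappa'}\to\infty$ for every $\kappa'>\kappa$, the function $u_\nu$ has the required property. $\square$

Part b.) shows that $\eta_h(u)$ cannot be replaced by $E_h(u)$ in Theorem 4.2 when $p>2$.

## 6. Examples

### 6.1. The $p$-Laplacian

The integrand $W(\xi)=\frac1p|\xi|^p$ satisfies Assumption 2.1 (ii). Corollary 4.3 and Theorem 5.3 c.) therefore give the following characterization.

**Corollary 6.1.** *For the $p$-Laplacian, $1<p<\infty$, the following are equivalent.*

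*a.) For all domains and meshes as in Assumption 2.1 (i) and all $u\in W^{2,p}(\Omega)\cap V$, we have $\|u-u_h\|_V=O(h)$.*

*b.) $2\le p\le4$.*

The class $W^{2,p}$ contains degenerate solutions with smooth data. For example, $|x|^{p'}$ has a constant $p$-Laplacian, and it belongs locally to $W^{2,p}$ exactly when $p(p-2)<d(p-1)$. For $d=3$, this includes the whole range $2\le p\le4$.

### 6.2. The Orthotropic $p$-Laplacian

Let $p>2$, $\Omega=(0,1)^2$ and

$$
W(\xi)=\frac1p\big(|\xi_1|^p+|\xi_2|^p\big),
$$

as in [4, §7.1]. The Hessian of $W$ is singular on the coordinate axes, so Theorem 4.2 does not apply. Its conclusion is in fact false.

**Theorem 6.2.** *For this functional and every $p>2$, there are $u\in C_c^\infty(\Omega)$ and a family of meshes satisfying Assumption 2.1 (i) such that*

$$
E_h(u)\lesssim h,\qquad\|u-u_h\|_V\sim h^{2/p}.
$$

*Proof.* Choose $u\in C_c^\infty(\Omega)$ with $u=x^2$ on $Q=[\frac18,\frac78]^2$. Put

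$$
\alpha(t)=|t|^{p-2}t,\qquad e=u-u_h,\qquad g=\|e\|_V,\qquad q=\alpha(\partial_xu)-\alpha(\partial_xu_h).
$$

(i) The proof of Lemma 2.2 c.), applied to each component, gives on any quasi-uniform mesh

$$
\int_\Omega\Phi(|\partial_xu|,|\partial_xe|)+\Phi(|\partial_yu|,|\partial_ye|)\lesssim h^2 .
$$

Hence $g\lesssim h^{2/p}$. Since $|q|\lesssim(|\partial_xu|+|\partial_xe|)^{p-2}|\partial_xe|$, the Cauchy–Schwarz inequality also gives $\|q\|_1\lesssim h$.

(ii) Let $1/h$ be a large integer and $\mu=h^{1-2/p}$. We use the vertices

$$
z_{ij}=\big(ih,\ jh+(-1)^{i+j}\mu h/2\big),
$$

leaving those on the bottom and top sides unperturbed. Each quadrilateral is cut from $z_{ij}$ to $z_{i+1,j+1}$ if $i$ is even, and along the other diagonal if $i$ is odd. These meshes are quasi-uniform.

For $0<j<1/h$, the edge $[z_{ij},z_{i+1,j}]$ has slope $\mu_{ij}=-(-1)^{i+j}\mu$. Let $T_{ij}^+$ and $T_{ij}^-$ be the triangles above and below it. For a function $k$, let $[k]_{ij}$ be its mean over $T_{ij}^+$ minus its mean over $T_{ij}^-$.

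The abscissae of the two centroids differ by $(-1)^ih/3$. The derivative of $u_h$ along the common edge is continuous. For pairs of triangles in $Q$, these two facts give

$$
(-1)^i[\alpha(\partial_xu)]_{ij}\gtrsim h,\qquad[\partial_xu_h]_{ij}=-\mu_{ij}[\partial_yu_h]_{ij}. \tag{6.1}
$$

Fix a nonzero smooth $\chi\ge0$ with support in the interior of $Q$, and write $\chi_{ij}=\chi(z_{ij})$. We have $\partial_yu_h=-\partial_ye$ on $Q$ and $\|u_h\|_V\lesssim1$. Thus (6.1) and Hölder's inequality yield $h^2\sum\chi_{ij}\,|[\alpha(\partial_xu_h)]_{ij}|\lesssim\mu g$. Consequently,

$$
\Sigma:=h^2\sum_{i,j}(-1)^i\chi_{ij}[q]_{ij}\ge c\,h-C\mu g . \tag{6.2}
$$

(iii) Define $\phi\in V_h$ by $\phi(z_{ij})=(-1)^jh\chi_{ij}$. Each triangle $T_{ij}^\pm$ has one vertical edge, and its area is $h/2$ times the length of that edge. If $\chi$ were constant, $\phi$ would be constant along $[z_{ij},z_{i+1,j}]$. Since $\chi$ varies by $O(h)$ on each triangle, we find on $T_{ij}^\pm$ that

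$$
|T_{ij}^\pm|\,\nabla\phi=\mp(-1)^jh^2\chi_{ij}\,(-\mu_{ij},1)+O(h^3).
$$

The first component is $\mp(-1)^i\mu h^2\chi_{ij}+O(h^3)$, and $|\partial_y\phi|\lesssim1$. Equation (2.1) reads

$$
(q,\partial_x\phi)=(\alpha(\partial_yu_h),\partial_y\phi).
$$

It follows that $\mu|\Sigma|\lesssim h\|q\|_1+g^{p-1}$. Combining this with (i) and (6.2), we obtain

$$
\mu h\lesssim\mu^2g+g^{p-1}+h^2 .
$$

Divide by $\mu h=h^{2-2/p}$ and put $\bar g=h^{-2/p}g$. Then $1\lesssim\bar g+\bar g^{\,p-1}+h^{2/p}$, so $\bar g\gtrsim1$ for small $h$. $\square$

For $p>2$, both functionals of this section are elliptic with exponent $p$ in the sense of [4], and both have derivatives that are Lipschitz continuous on bounded sets. These properties therefore do not determine the rate at which discrete minimizers converge in the norm of $V$.

## Appendix A. Proof of Lemma 2.2

By homogeneity, all eigenvalues of $W''(\xi)$ are comparable to $|\xi|^{p-2}$. Assertion a.) follows by integrating $W''$ along the segment from $\zeta$ to $\xi$, using the elementary equivalence

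$$
\int_0^1|\zeta+s(\xi-\zeta)|^{p-2}\,ds\sim(|\zeta|+|\xi-\zeta|)^{p-2},\qquad p>1 .
$$

For b.), put $t=|\xi-\zeta|$. By a.), the left-hand side is at most $C(|\zeta|+t)^{p-2}t\,|\beta|$. If $|\beta|\le ct$ with $c$ small, this is bounded by the first term on the right. Otherwise $t\le|\beta|/c$. Since $t\mapsto(|\zeta|+t)^{p-2}t$ is increasing, the left-hand side is then $\lesssim\Phi(|\zeta|,|\beta|)$. The proofs of a.) and b.) are also valid for $d=1$.

For c.), equation (2.1) gives

$$
(A(\nabla u_h)-A(\nabla u),\nabla(u_h-u))=(A(\nabla u_h)-A(\nabla u),\nabla(v-u)).
$$

Estimate the right-hand side by b.), absorb its first term, and use a.).

For d.), let $v$ be a best approximation in c.), put $e=u-u_h$, and let $D$ denote the left-hand side of c.). If $p\ge2$, Hölder's inequality gives

$$
\|e\|_V^p\le D\lesssim\|u\|_V^{p-2}E_h(u)^2 .
$$

If $p<2$, then $D\lesssim E_h(u)^p$, and Hölder's inequality gives

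$$
\|e\|_V^2\le D\,\big\||\nabla u|+|\nabla e|\big\|_p^{2-p}\lesssim E_h(u)^p\|u\|_V^{2-p}.\qquad\square
$$
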